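# Incompressible Tensor Nuclear Norms Induced by Slim Transforms

Claude

*Autonomous unpublished manuscript*

## Abstract

This work asks how many rows a slim transform needs. In transform-based tensor completion each row costs one SVD per iteration, so one would like to replace a given transform by a shorter one that induces the same tensor nuclear norm up to a factor $1\pm\varepsilon$. For a single real tube of length $n_3$, $O(n_3/\varepsilon^2)$ rows are known to suffice. We prove that no polynomial bound holds for tensors. For real transforms and fixed $n_3$, the worst-case number of rows is $\Theta(\varepsilon^{-(n_3-1)/2})$, and random slim transforms attain it. A slim Walsh–Hadamard transform with $2^{n_3-1}$ rows cannot even be halved at $\varepsilon=(16n_3)^{-2}$. For small fixed $\varepsilon$, slim Fourier transforms require $n_3^{\Omega(1/\sqrt\varepsilon)}$ rows. All lower bounds hold against arbitrary replacement transforms.

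## 1 Introduction

Third-order tensors such as videos and multispectral images are often completed by transforming their tubes and minimizing the sum of the nuclear norms of the resulting frontal slices. Exact recovery was first proved for the discrete Fourier transform (DFT) [2] and then for orthogonal transforms [3]. Redundant transforms such as framelets were later found to work better [4]. Ge, Chen, Chen and Jiang [1] gave a recovery guarantee for every injective $\mathbf T\in\mathbb C^{N_3\times n_3}$, and argued that *slim* transforms, those with $N_3>n_3$, outperform square ones.

However, the cost of their algorithm is proportional to $N_3$. This raises a question that does not arise for square transforms. Do additional rows keep producing new regularizers, or is every slim transform essentially equivalent to one with few rows?

Earlier work suggests that few rows should be enough. For tensors with $1\times1$ slices, this is the problem of approximating zonoids by zonotopes. Following Bourgain, Lindenstrauss and Milman [5] and Talagrand [6], Reis and Rothvoss [7] showed that $O(n_3/\varepsilon^2)$ rows suffice in the real case. For fixed $n_3$ the optimal number is of order $\varepsilon^{-2(n_3-1)/(n_3+2)}$ [5, 8, 9]. For $n_1\times n_2$ slices, the sparsification theorem of Jambulapati, Lee, Liu and Sidford [10] gives $n_1n_2n_3/\varepsilon^2$ rows up to logarithms, which exceeds the number of entries of the tensor. The known obstructions to dimension reduction in the nuclear norm [11, 12] concern the size of the matrices rather than their number. We know of no earlier lower bound for the present problem beyond the scalar ones.

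In this paper, we show that the scalar picture fails for tensors. The number of rows needed is exponential in the tube length, and we determine its exact order in $\varepsilon$ for real transforms. The hard transforms are of the kinds used in [1]: columns of random unitary, Fourier and Walsh–Hadamard matrices. The proof builds tensors whose transformed slices carry out a computation, with the nuclear norm revealing the output.

Section 2 gives the definitions, and Section 3 states the bounds and outlines their proofs. Section 4 compares two families of slim transforms, and Section 5 concludes. Full proofs are in the appendices.

## 2 Defining Surrogates of a Slim Transform

**Notations.** The field $\mathbb K$ is $\mathbb R$ or $\mathbb C$, and $\beta=\dim_{\mathbb R}\mathbb K$. We assume $n_3\ge2$ and write $s=n_3-1$. A *transform* is an injective matrix $\mathbf T\in\mathbb K^{N_3\times n_3}$, with rows $\mathbf t_k$. A tensor $\mathcal X\in\mathbb K^{n_1\times n_2\times n_3}$ is identified with the linear matrix-valued map
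$$\mathcal X(\mathbf t)=\sum_l t_l\,\mathcal X(:,:,l),\qquad \mathbf t\in\mathbb K^{n_3}.$$
The objective of the completion program in [1] is then
$$\|T(\mathcal X)\|_*=\sum_{k=1}^{N_3}\|\mathcal X(\mathbf t_k)\|_* .$$
We write $\tau$ for the trace of a matrix divided by its order, and $\mathrm i$ for the imaginary unit.

### 2.1 Difficulties with Existing Sparsifiers

The Frobenius norm of a matrix is an average of absolute values of linear forms. If slices were measured in that norm, a scalar sparsifier of $\mathbf T$ would therefore serve for all slice sizes. The nuclear norm has no such representation. General methods such as [10] avoid the need for one by paying for every entry of $\mathcal X$. A transform acts only on tubes, so we ask for a bound that does not involve $n_1$ and $n_2$.

### 2.2 Surrogates and the Gaussian Limit

**Definition 2.1 (Surrogate).** A transform $\mathbf T'\in\mathbb K^{N'\times n_3}$ is an *$\varepsilon$-surrogate* of $\mathbf T$ if
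$$(1-\varepsilon)\|T(\mathcal X)\|_*\le\|T'(\mathcal X)\|_*\le(1+\varepsilon)\|T(\mathcal X)\|_*\tag{1}$$
for all $n_1,n_2$ and all $\mathcal X\in\mathbb K^{n_1\times n_2\times n_3}$. It is a surrogate *up to size $n$* if (1) holds whenever $n_1,n_2\le n$. The rows of $\mathbf T'$ are arbitrary.

We denote by $N_{\mathbb K}(n_3,\varepsilon)$ the least $N$ such that every transform with $n_3$ columns has an $\varepsilon$-surrogate with at most $N$ rows.

**Remark 2.2 (Meaning for the optimization program).** Under (1), a minimizer for $\mathbf T'$ over any affine set is optimal for $\mathbf T$ up to a factor $(1+\varepsilon)/(1-\varepsilon)$.

Conversely, suppose such minimizers are always optimal for $\mathbf T$ up to $1+\varepsilon$. If $\|T'(\mathcal X)\|_*<\|T'(\mathcal Y)\|_*$, then $\lambda=1$ minimizes the $\mathbf T'$ objective on the line of block diagonal tensors $\lambda\mathcal X\oplus(1-\lambda)\mathcal Y$. Hence $\|T(\mathcal X)\|_*\le(1+\varepsilon)\|T(\mathcal Y)\|_*$. The ratio of the two objectives thus varies by a factor of at most $1+\varepsilon$, and a multiple of $\mathbf T'$ is an $\varepsilon$-surrogate.

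The random unitary transform (RUT) of [1] consists of $n_3$ columns of a random unitary matrix. We take this matrix Haar distributed, and orthogonal if $\mathbb K=\mathbb R$. Its objective has the following limit.

**Definition 2.3 (Gaussian tensor nuclear norm).** Let $\|\mathcal X\|_{\mathrm G}=\mathbb E\|\mathcal X(\mathbf g)\|_*$, where $\mathbf g$ is a standard Gaussian vector in $\mathbb K^{n_3}$.

**Lemma 2.4.** *For the RUT with $n_3$ fixed and $N_3\to\infty$, the ratio $N_3^{-1/2}\|T(\mathcal X)\|_*/\|\mathcal X\|_{\mathrm G}$ tends to $1$ in probability, uniformly over nonzero tensors of all sizes.*

## 3 Number of Rows Required by a Surrogate

### 3.1 Bounds for a Fixed Tube Length

**Theorem 3.1.** *There are $c,C>0$, depending only on $n_3$, such that for $0<\varepsilon\le\frac12$,*
$$c\,\varepsilon^{-(n_3-1)/2}\le N_{\mathbb R}(n_3,\varepsilon)\le C\,\varepsilon^{-(n_3-1)/2},$$
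$$\frac{c\,\varepsilon^{-2(n_3-1)/3}}{\log^C(2/\varepsilon)}\le N_{\mathbb C}(n_3,\varepsilon)\le C\,\varepsilon^{-(n_3-1)} .$$
*The upper bounds are achieved by selecting and rescaling rows. The lower bounds apply to the number of rows of every transform whose objective is within a factor $1\pm\varepsilon$ of $\|\cdot\|_{\mathrm G}$ on all tensors.*

**Remark 3.2 (Comparison with the scalar result).** For $n_3=2$ the real exponent equals the scalar exponent $2(n_3-1)/(n_3+2)$. For every $n_3\ge3$ it is larger, and it grows linearly while the scalar exponent stays below $2$. Our upper bound holds with any norm on the slices. Over $\mathbb R$, the nuclear norm is therefore as hard to sparsify as any norm can be.

### 3.2 Transforms That Cannot Be Halved

The next result has explicit constants and allows the tube length to grow.

**Definition 3.3 (Additive transform).** Let $m\ge1$ and $q\ge2$. An *$(m,q)$-additive transform* has rows indexed by $a\in\mathbb Z_q^m$, and its columns form a basis of the space of $\mathbb K$-valued functions $f_1(a_1)+\dots+f_m(a_m)$. Thus
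$$N_3=q^m,\qquad n_3=m(q-1)+1.$$

One example consists of the columns of the unitary DFT of $\mathbb Z_q^m$ whose frequency has at most one nonzero coordinate. For $q=2$ these are columns of the Walsh–Hadamard matrix. In the notation of [1], these transforms have the best possible parameters $\kappa(\mathbf T)=\rho(\mathbf T)=1$.

**Theorem 3.4.** *Let $\mathbf T$ be an $(m,q)$-additive transform over $\mathbb K$. Then $\mathbf T'$ has more than $N_3/2$ rows in each of the following cases:*

*(a) $\mathbf T'$ is a $(16m)^{-2}$-surrogate of $\mathbf T$;*

*(b) $\mathbf T'$ is an $(8mn_3)^{-2}$-surrogate of $\mathbf T$ up to size $4mn_3(2n_3)^m$.*

**Corollary 3.5.** *The following hold over both fields.*

*(i) $N_{\mathbb K}\big(n_3,(16n_3)^{-2}\big)>2^{n_3-2}$.*

*(ii) $N_{\mathbb K}(n_3,\varepsilon)>\frac12(n_3/m)^m$ for every integer $1\le m\le\min\{n_3-1,\ 1/(16\sqrt\varepsilon)\}$.*

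*(iii) For every $\delta>0$ there are $C_\delta$ and infinitely many $n$ with the following property. For some $n_3,\varepsilon$ with $n_3,1/\varepsilon\le(\log n)^{C_\delta}$, there is a transform all of whose $\varepsilon$-surrogates up to size $n$ have at least $n^{1-\delta}$ rows.*

Part (ii) excludes every bound of the form $f(\varepsilon)\,n_3^{O(1)}$. Part (iii) shows that the polynomial dependence on the slice size obtained from [10] cannot be made logarithmic.

**Remark 3.6 (Low rank and incoherence do not help).** Replace each slice $\mathbf X$ by $\mathbf X\otimes\frac1k\mathbf 1\mathbf 1^{\mathrm T}$, with $\mathbf 1\in\mathbb R^k$. This multiplies $n_1,n_2$ by $k$ and preserves all the norms above, the tubal rank and the incoherence parameters of [1]. Theorems 3.1 and 3.4(a) therefore remain true if (1) is required only for tensors that meet the recovery condition of [1] at a prescribed small sampling rate.

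### 3.3 Outline and Main Difficulties of the Proofs

For a lower bound we need a tensor whose slice norms are smaller at the rows of $\mathbf T'$ than elsewhere. The difficulty is that those rows form an arbitrary, exponentially large set, while $\mathcal X(\mathbf t)$ is linear in only $n_3$ variables.

First, we write an arbitrary function of $a\in\mathbb Z_q^m$ as a short product of unitary matrices, each depending on one coordinate of $a$. The idea comes from complexity theory. Lemma A.1 is a variant of Potechin's amortized branching programs [13], and Lemma A.2 uses interpolation along lines as in Cook and Mertz [14].

Second, we place these matrices on the edges of a cycle. The resulting block matrix is linear in $\mathbf t$, but its nuclear norm detects the product around the cycle. For additive transforms this gives an exact formula, and a rounding argument handles arbitrary rows of $\mathbf T'$.

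Third, Gaussian rows cannot be rounded in this way. We instead make the weight of each edge peak when a coordinate of $\mathbf t$ is near a grid point. This produces bumps of arbitrary signs on a grid of mesh $1/L$. In the real case their relative height is of order $L^{-2}$, the largest that convexity permits.

The upper bound combines known tools: the entropy of convex functions [15], entropy duality [16], and the partial coloring scheme of [8, 9].

## 4 Examples and Analysis

### 4.1 Which Slim Transforms Saturate?

The experiments of [1] use both the RUT and the first $n_3$ columns of the $N_3$-point DFT. Both objectives converge as $N_3\to\infty$, but at very different speeds. The following estimate is of classical Marcinkiewicz–Zygmund type.

**Proposition 4.1.** *Let $\mathbf T$ consist of the first $n_3$ columns of the unitary $N_3$-point DFT. For every tensor, $N_3^{-1/2}\|T(\mathcal X)\|_*$ approximates*
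$$\frac1{2\pi}\int_0^{2\pi}\|\mathcal X(1,e^{\mathrm i\theta},\dots,e^{\mathrm is\theta})\|_*\,d\theta$$
*with relative error at most $\frac{\pi^2}8(n_3/N_3)^2$.*

Twelvefold oversampling thus brings this transform within one percent of its limit, for every tube length and slice size. For the real RUT, Theorem 3.1 shows that the worst-case relative error is at least $cN_3^{-2/(n_3-1)}$, and that no other choice of $N_3$ real rows beats this bound. The rows of the oversampled DFT lie on a curve. Those of the RUT fill a sphere, and the nuclear norm is sensitive to every dimension of that sphere.

### 4.2 Interpretation in Operator Spaces

By Pisier's description of completely bounded norms through vector-valued Schatten classes [17], (1) describes an almost completely isometric embedding of the column space of $\mathbf T$, viewed inside $\ell_1^{N_3}$, into $\ell_1^{N'}$. Corollary 3.5 shows that the almost isometric embedding theorems of [5, 6, 7] have no operator space analogue.

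## 5 Conclusion

The regularizer induced by a slim transform cannot in general be reproduced with polynomially many rows. For real transforms of fixed tube length the worst-case number is of order $\varepsilon^{-(n_3-1)/2}$, and some perfectly conditioned Fourier transforms cannot be halved. Whether extra rows keep changing the model depends on how they are chosen: the oversampled DFT saturates at constant redundancy, while random transforms suffer from the curse of dimensionality.

# Appendices

Appendix A constructs the matrix products. Appendix B proves Theorem 3.4 and its corollary. Appendices C and D prove the lower and upper bounds of Theorem 3.1; there, $c$ and $C$ denote positive constants depending only on $n_3$. Appendix E proves Proposition 4.1, and Appendix F lists limitations.

## A Constructing Short Matrix Products

Let $G=\mathbb Z_q^m$, and let $j(i)\in\{1,\dots,m\}$ be congruent to $i$ modulo $m$. A *word* of length $M$ and order $D$, with $m\mid M$, is a family of unitary $D\times D$ matrices $\mathbf U_i(x)$, where $1\le i\le M$ and $x\in\mathbb Z_q$. Its *value* at $a\in G$ is
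$$\mathbf U_1(a_{j(1)})\cdots\mathbf U_M(a_{j(M)}).$$

**Lemma A.1.** *For every $\sigma:G\to\{\pm1\}$ there is a word of real matrices, of length $4m$ and order $|G|4^{|G|}$, such that:*

*(a) its value at $a$ is $\sigma(a)\mathbf I$;*

*(b) $\tau\big(\mathbf U_1(x_1)\cdots\mathbf U_{4m}(x_{4m})\big)=0$ unless $(x_1,\dots,x_{4m})=(a,a,a,a)$ for some $a\in G$;*

*(c) $\tau\big(\mathbf U_i(x)\mathbf U_i(x')^{\mathrm T}\big)=0$ for $x\ne x'$.*

*Proof.* Index an orthonormal basis by triples $(v,\xi,\eta)$, with $v\in G$ and $\xi,\eta:G\to\{0,1\}$. Define three kinds of signed permutation matrices:

- $\mathbf R_a$ sends $(v,\xi,\eta)$ to $(v+a,\xi(\cdot-a),\eta(\cdot-a))$;
- $\mathbf V_a$ flips the bit $\xi(a)$;
- $\mathbf Z$ is diagonal, with entries $(-1)^{\eta(0)}\prod_{b\in G}\sigma(b)^{\xi(b)}$.

Since $\mathbf R_a\mathbf V_0\mathbf R_{-a}=\mathbf V_a$, for $a,b,b',a'\in G$ we have
$$\mathbf W:=\mathbf R_a\mathbf V_0\;\mathbf R_{-b}\mathbf Z\;\mathbf R_{b'}\mathbf V_0\;\mathbf R_{-a'}\mathbf Z=\mathbf V_a\mathbf R_{a-b}\mathbf Z\mathbf R_{b'-a'}\mathbf V_{a'}\mathbf Z .$$
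In the first expression, split each translation into its $m$ coordinate translations, and absorb each $\mathbf V_0$ or $\mathbf Z$ into the preceding factor. This defines the word, and $\mathbf W$ is the product in (b) for $(x_i)=(a,b,b',a')$.

If $a-b\ne a'-b'$, then $\mathbf W$ changes $v$ and has trace zero. Otherwise $\mathbf W=\mathbf V_a\mathbf Z'\mathbf V_{a'}\mathbf Z$, where $\mathbf Z'$ is diagonal and depends on $\eta$ only through the factor $(-1)^{\eta(a-b)}$. If $a\ne a'$, then $\mathbf W$ changes $\xi$ and has trace zero. If $a\ne b$, the trace vanishes on summing $(-1)^{\eta(a-b)+\eta(0)}$ over $\eta$. This proves (b).

When all four elements agree, $\mathbf W=\mathbf V_a\mathbf Z\mathbf V_a\mathbf Z=\sigma(a)\mathbf I$, which is (a). The matrix in (c) is a nontrivial translation, so its trace is zero. ∎

The second construction is longer but uses much smaller matrices.

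**Lemma A.2.** *Let $n_3=m(q-1)+1$, and let $p$ be a prime with $n_3<p\le2n_3$. For every $A\subseteq G$ there is a word of length $2mn_3$ and order $p^m$ whose value is $\mathbf I$ on $A$ and $e^{\mathrm i\pi(1-1/p)}\mathbf I$ outside $A$.*

*Proof.* Identify $G$, as a set, with $\{0,\dots,q-1\}^m\subseteq\mathbb F_p^m$. Coordinatewise interpolation gives a polynomial $P$ over $\mathbb F_p$, of degree at most $m(q-1)=n_3-1$, that equals $0$ on $A$ and $(p-1)/2$ on $G\setminus A$. Lagrange interpolation gives constants $\gamma_r\in\mathbb F_p$ with
$$P(a)=\sum_{r=1}^{n_3}\gamma_rP(a+rv)\qquad\text{for all }a,v\in\mathbb F_p^m .$$

Index a basis by $v\in\mathbb F_p^m$ and put $\omega=e^{2\pi\mathrm i/p}$. Let $\mathbf R_a$ and $\mathbf S_r$ be the permutations $v\mapsto v+a$ and $v\mapsto rv$, and let $\mathbf Z_r=\operatorname{diag}(\omega^{\gamma_rP(v)})$. Then
$$\prod_{r=1}^{n_3}\mathbf S_r^{-1}\mathbf R_{-a}\mathbf Z_r\mathbf R_a\mathbf S_r=\prod_{r=1}^{n_3}\operatorname{diag}\big(\omega^{\gamma_rP(a+rv)}\big)=\omega^{P(a)}\mathbf I .$$
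Split the $2n_3$ translations into coordinates, and absorb the fixed matrices into neighboring factors. ∎

## B Proof of Theorem 3.4

**Proposition B.1.** *Let $M\ge4$, $D\ge q$ and $\theta\in[2\pi/3,\pi]$. Suppose that for every $A\subseteq G$ some word of length $M$ and order $D$ has value $\mathbf I$ on $A$ and $e^{\mathrm i\theta}\mathbf I$ outside $A$. Then every $(4M)^{-2}$-surrogate up to size $2MD$ of an $(m,q)$-additive transform has more than $N_3/2$ rows.*

Theorem 3.4(a) follows from Lemma A.1. Theorem 3.4(b) follows from Lemma A.2 and Bertrand's postulate, since $p\ge3$.

To prove the proposition, put $\varepsilon=(4M)^{-2}$ and suppose that the surrogate has at most $N_3/2$ rows $\mathbf t'_k$.

### B.1 Round the Rows of the Surrogate

By Definition 3.3 there are unique linear forms $\ell_0$ and $\ell_{j,x}$ on $\mathbb K^{n_3}$ with
$$\ell_0(\mathbf t_a)=1,\qquad \ell_{j,x}(\mathbf t_a)=1_{\{a_j=x\}}\qquad(a\in G).$$
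Uniqueness gives $\sum_x\ell_{j,x}=\ell_0$ for each $j$. Put $\mathbf v_j(\mathbf t)=(\ell_{j,x}(\mathbf t))_x\in\mathbb K^q$ and
$$|\mathbf t|_1=\sum_j\|\mathbf v_j(\mathbf t)\|_1,\qquad|\mathbf t|_2=\sum_j\|\mathbf v_j(\mathbf t)\|_2 .$$
Let $a(\mathbf t)_j$ index an entry of $\mathbf v_j(\mathbf t)$ of largest modulus, and set $\hat{\mathbf t}=\ell_0(\mathbf t)\,\mathbf t_{a(\mathbf t)}$. Then $\ell_0(\mathbf t-\hat{\mathbf t})=0$. Since $\|\mathbf v\|_2\le\frac12(\|\mathbf v\|_1+\|\mathbf v\|_\infty)$,
$$|\mathbf t-\hat{\mathbf t}|_1\le2\sum_j\big(\|\mathbf v_j(\mathbf t)\|_1-\|\mathbf v_j(\mathbf t)\|_\infty\big)\le4\big(|\mathbf t|_1-|\mathbf t|_2\big).$$

Each of $|\ell_0(\mathbf t)|$, $|\mathbf t|_1$ and $|\mathbf t|_2$ is the nuclear norm of a matrix that is linear in $\mathbf t$ and has size at most $mq$. These matrices are a scalar, a diagonal matrix, and the direct sum of the columns $\mathbf v_j(\mathbf t)$. On each row of $\mathbf T$ the three norms equal $1$, $m$ and $m$. Hence (1) gives
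$$\sum_k|\ell_0(\mathbf t'_k)|\le(1+\varepsilon)N_3,\qquad\sum_k|\mathbf t'_k-\hat{\mathbf t}'_k|_1\le8\varepsilon mN_3 .\tag{2}$$

### B.2 Construct the Distinguishing Tensor

Take the word for $A=\{a(\mathbf t'_k)\}_k$, a set of at most $N_3/2$ elements. Let $\mathbf E_{i,i+1}$ denote the $M\times M$ matrix units, with indices modulo $M$, and define
$$\mathcal X(\mathbf t)=\ell_0(\mathbf t)\,\mathbf I_{MD}-\sum_{i=1}^M\sum_{x\in\mathbb Z_q}\ell_{j(i),x}(\mathbf t)\;\mathbf E_{i,i+1}\otimes\mathbf U_i(x).$$
Inequality (1) applies to $\mathcal X$ even if $\mathbb K=\mathbb R$, because passing to the real form of a complex matrix doubles both its size and its nuclear norm. The triangle inequality gives
$$\|\mathcal X(\mathbf t)\|_*\le\frac{DM}m|\mathbf t|_1\qquad\text{whenever }\ell_0(\mathbf t)=0 .\tag{3}$$

At a row $\mathbf t_a$, the matrix $\mathbf I-\mathcal X(\mathbf t_a)$ is a block cyclic unitary. Suppose the word has value $e^{\mathrm i\phi}\mathbf I$ at $a$. A block diagonal unitary conjugation turns its first $M-1$ blocks into $\mathbf I$ and the last into $e^{\mathrm i\phi}\mathbf I$. Its eigenvalues are therefore $e^{\mathrm i(\phi+2\pi k)/M}$, each with multiplicity $D$. So $\|\mathcal X(\mathbf t_a)\|_*=D\,h(\phi)$, where
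$$h(\phi)=\sum_{k=0}^{M-1}2\sin\frac{\phi+2\pi k}{2M}=\frac{2\cos\frac{\pi-\phi}{2M}}{\sin\frac\pi{2M}}\qquad(0\le\phi\le\pi).$$
We have $h(0)\le4M/\pi$. Since $\sin x\ge0.98x$ on $[0,\pi/12]$,
$$h(\theta)-h(0)\ge h(2\pi/3)-h(0)=\frac{4\sin\frac\pi{3M}\,\sin\frac\pi{6M}}{\sin\frac\pi{2M}}\ge\frac4{3M}.$$

At least half of the rows of $\mathbf T$ are indexed outside $A$, so
$$\|T(\mathcal X)\|_*\ge DN_3\Big(h(0)+\frac2{3M}\Big).$$
Every rounded row $\hat{\mathbf t}'_k$ is a multiple of a row indexed by $A$. By (2) and (3),
$$\|T'(\mathcal X)\|_*\le DN_3\big((1+\varepsilon)h(0)+8\varepsilon M\big).$$
The left inequality of (1) now yields
$$\frac2{3M}\le\varepsilon\Big(2h(0)+\frac2{3M}+8M\Big)\le10.6\,\varepsilon M=\frac{0.6625}{M},$$
a contradiction. ∎

### B.3 Proof of Corollary 3.5

For (i), take $q=2$ and $m=n_3-1$ in Theorem 3.4(a).

For (ii), take $q=\lceil n_3/m\rceil\ge2$, so that $m(q-1)+1\le n_3$. If the additive transform has fewer than $n_3$ columns, form its direct sum with an identity matrix. A surrogate of the sum, restricted to the original columns, is a surrogate of the additive transform.

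For (iii), fix an integer $K$ with $K/(K+1)>1-\delta$, take $q=m^K$ and let $m\to\infty$. Put $n=4mn_3(2n_3)^m$ and $\varepsilon=(8mn_3)^{-2}$. Then $n_3\le m^{K+1}$ and $m\le\log n$, and
$$\log n\le(K+1+o(1))\,m\log m,\qquad\log N_3=Km\log m .$$
Apply Theorem 3.4(b). ∎

## C Proof of the Lower Bounds in Theorem 3.1

### C.1 Proof of Lemma 2.4

Consider the seminorms $\varphi$ on $\mathbb K^{n_3}$ with $\mathbb E\varphi(\mathbf g)=1$. By the Hahn–Banach theorem, $\varphi$ dominates the modulus of a linear form of Euclidean norm $\max_{\|\mathbf t\|_2=1}\varphi(\mathbf t)$. Taking expectations gives $\varphi\le2\|\cdot\|_2$. By the Arzelà–Ascoli theorem, these seminorms have a finite $\delta$-net in the uniform norm on the sphere, for every $\delta>0$.

Let $\mathbf G$ have independent standard Gaussian rows $\mathbf g_k$. The law of large numbers, applied to these nets and to $\|\cdot\|_2$, gives $N_3^{-1}\sum_k\varphi(\mathbf g_k)\to1$ uniformly in $\varphi$. The RUT is distributed as $\mathbf G(\mathbf G^{\mathrm H}\mathbf G)^{-1/2}$, and $\mathbf G^{\mathrm H}\mathbf G/N_3\to\mathbf I$. Each $\varphi$ is $2$-Lipschitz, so the lemma follows on taking $\varphi=\|\mathcal X(\cdot)\|_*/\|\mathcal X\|_{\mathrm G}$. ∎

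### C.2 Construct Bumps with Arbitrary Signs

Write $\mathbf t=(t_0,\dots,t_s)$, put $M=4s$, and let $L\ge2$ be an integer. Define a grid $\Lambda$ and a number $\Gamma$ as follows:

- if $\mathbb K=\mathbb R$, let $\Lambda=\{1,\dots,L\}$ and $\Gamma=1$;
- if $\mathbb K=\mathbb C$, let $\Lambda=\{1,\dots,L\}+\mathrm i\{1,\dots,L\}$ and $\Gamma=\log(2L)$.

Set $q=|\Lambda|=L^\beta$. Comparison with integrals gives, for all $z\in\mathbb K$ and $y\ge0$,
$$\sum_{x\in\Lambda}\frac1{1+y^2+|z-x|^2}\le C\Gamma,\qquad\sum_{x\in\Lambda}\frac1{(1+y^2+|z-x|^2)^2}\le\frac C{1+y^2}.\tag{4}$$
Our bump function on $\mathbb K^s$ is
$$\psi(\mathbf z)=\frac4\pi\int_0^\infty\prod_{j=1}^s(1+y^2+|z_j|^2)^{-4}\,dy .$$
It is positive and continuous, and $\psi(\mathbf z)\le C\prod_j(1+|z_j|^2)^{-3}$.

**Lemma C.1.** *For every $\sigma:\Lambda^s\to\{\pm1\}$ and $0<\lambda\le c/\Gamma$, there are tensors $\mathcal X_+,\mathcal X_-$ over $\mathbb K$ such that:*

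*(a) $\|\mathcal X_\pm(\mathbf t)\|_*\le CL^{\beta+1}\|\mathbf t\|_2$ for all $\mathbf t$;*

*(b) $\mathcal X_+(\mathbf t)=\mathcal X_-(\mathbf t)$ when $t_0=0$;*

*(c) for all $\mathbf z\in\mathbb K^s$ and $\mathbf t=(1,\mathbf z/L)$,*
$$\Big|\,\|\mathcal X_-(\mathbf t)\|_*-\|\mathcal X_+(\mathbf t)\|_*-\lambda^M\sum_{a\in\Lambda^s}\sigma(a)\psi(\mathbf z-a)\Big|\le C(\lambda\Gamma)^{M+1}.$$

*Proof.* Identify $\Lambda$ with $\mathbb Z_q$ by any bijection. Take the word of Lemma A.1 with $m=s$, and call its order $D$.

**1. Define the tensors.** Let $\mathbf B_+$ have $D\times D$ blocks, with block rows indexed by $i\in\mathbb Z_M$ and block columns by $(i,x)\in\mathbb Z_M\times\Lambda$. Column $(i,x)$ contains $\mathbf I$ in row $i$, contains $\mathbf U_i(x)^{\mathrm T}$ in row $i+1$, and is otherwise zero. Define $\mathbf B_-$ in the same way, with every $\mathbf U_M(x)$ negated. Put
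$$\boldsymbol\Delta(\mathbf t)=\operatorname{diag}\big((Lt_{j(i)}-xt_0)\mathbf I_D\big)_{i,x},\qquad \mathcal X_\pm(\mathbf t)=\frac1D\begin{pmatrix}\boldsymbol\Delta(\mathbf t)\\ t_0\mathbf I\\ \sqrt\lambda\,t_0\mathbf B_\pm\end{pmatrix}.$$
Part (b) is immediate. There are $MqD$ columns, each of length at most $CL\|\mathbf t\|_2/D$, which gives (a).

**2. Pass to determinants.** Fix $\mathbf t=(1,\mathbf z/L)$ and let $\mathbf Y_\pm=D\mathcal X_\pm(\mathbf t)$. For $y>0$ put
$$w_{i,x}=(1+y^2+|z_{j(i)}-x|^2)^{-1},\qquad\mathbf W=\operatorname{diag}(w_{i,x}\mathbf I_D),\qquad\mathbf H_\pm=\mathbf B_\pm\mathbf W\mathbf B_\pm^{\mathrm T}.$$
Then $y^2\mathbf I+\mathbf Y_\pm^{\mathrm H}\mathbf Y_\pm=\mathbf W^{-1}+\lambda\mathbf B_\pm^{\mathrm T}\mathbf B_\pm$, whose determinant is $\det\mathbf W^{-1}\det(\mathbf I+\lambda\mathbf H_\pm)$. As in Coulson's formula for graph energy, apply $\int_0^\infty\log(1+u^2/y^2)\,dy=\pi u$ to each singular value $u$. This gives
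$$\|\mathcal X_-(\mathbf t)\|_*-\|\mathcal X_+(\mathbf t)\|_*=\frac1{\pi D}\int_0^\infty\log\frac{\det(\mathbf I+\lambda\mathbf H_-)}{\det(\mathbf I+\lambda\mathbf H_+)}\,dy .\tag{5}$$

The matrices $\mathbf H_\pm$ have the same diagonal blocks, namely $\sum_x(w_{i,x}+w_{i-1,x})\mathbf I$. The only other nonzero blocks of $\mathbf H_+$ are
$$\mathbf A_i=\sum_xw_{i,x}\mathbf U_i(x)$$
in position $(i,i+1)$ and $\mathbf A_i^{\mathrm T}$ in position $(i+1,i)$. In $\mathbf H_-$, the block $\mathbf A_M$ and its transpose are negated. By (4), all blocks and both matrices have spectral norm at most $C\Gamma$. For $\lambda\le c/\Gamma$, the integrand in (5) is therefore
$$\sum_{k\ge1}\frac{(-\lambda)^k}k\big(\operatorname{tr}\mathbf H_+^k-\operatorname{tr}\mathbf H_-^k\big).\tag{6}$$

**3. Count closed walks.** Expand $\operatorname{tr}\mathbf H_\pm^k$ over the closed walks of length $k$ on $\mathbb Z_M$ with steps $0,\pm1$. There are at most $M3^k$ of them. A walk survives in (6) only if it crosses the edge $\{M,1\}$ an odd number of times. Its winding number is then odd, so it crosses every edge. Thus the terms with $k<M$ vanish.

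For $k=M$ there are exactly $2M$ such walks, and each contributes $\pm\operatorname{tr}(\mathbf A_1\cdots\mathbf A_M)$ to $\operatorname{tr}\mathbf H_\pm^M$. Since $M$ is even, Lemma A.1(a) and (b) show that this term of (6) equals
$$4\lambda^M\operatorname{tr}(\mathbf A_1\cdots\mathbf A_M)=4D\lambda^M\sum_{a\in\Lambda^s}\sigma(a)\prod_{j=1}^s(1+y^2+|z_j-a_j|^2)^{-4}.$$
Substituting this into (5) gives the main term of (c).

For $k>M$, Lemma A.1(c) and (4) give
$$\|\mathbf A_i\|_{\mathrm F}^2=D\sum_xw_{i,x}^2\le\frac{CD}{1+y^2}.$$
In each surviving walk, use Hölder's inequality with two off-diagonal blocks in the Frobenius norm and all other blocks in the spectral norm. The walk contributes at most $D(C\Gamma)^k/(1+y^2)$ in absolute value. For $\lambda\Gamma$ small, all terms with $k>M$ therefore total at most $CD(\lambda\Gamma)^{M+1}/(1+y^2)$. Integrating over $y$ proves (c). ∎

### C.3 Show That Few Rows Miss Most Bumps

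Let $\mathbf T'$ have $N'$ rows $\mathbf t'_k$, and suppose its objective is within a factor $1\pm\varepsilon$ of $\|\cdot\|_{\mathrm G}$, where $\varepsilon\le1$. For $t_0\ne0$ put $\mathbf z(\mathbf t)=L(t_1,\dots,t_s)/t_0$. Define two measures on $\mathbb K^s$ by
$$\mu(f)=\mathbb E\,|g_0|f(\mathbf z(\mathbf g)),\qquad\nu(f)=\sum_{k:\,t'_{k,0}\ne0}|t'_{k,0}|\,f(\mathbf z(\mathbf t'_k)).$$
We have $\mu(1)\le1$, and the tensor $\mathcal X(\mathbf t)=t_0$ shows that $\nu(1)\le2$. Write $\psi_a=\psi(\cdot-a)$.

For $a\in\Lambda^s$, consider the event that $1\le|g_0|\le2$ and $|g_j-a_jg_0/L|\le1/L$ for $1\le j\le s$. Its probability is at least $cL^{-\beta s}$, and on it $\|\mathbf z(\mathbf g)-a\|_\infty\le1$. Hence
$$\mu(\psi_a)\ge c_1q^{-s}$$
for some $c_1>0$ depending only on $n_3$. By the decay of $\psi$, there is an integer $K$, also depending only on $n_3$, such that
$$\sum_{a:\ \|\mathbf z-a\|_\infty>K}\psi_a(\mathbf z)\le c_1/8\qquad\text{for all }\mathbf z\text{ and }L.$$

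Choose the least $L\ge2$ with $L^{\beta s}\ge2(2K+1)^{\beta s}N'$, so that $L\le CN'^{1/(\beta s)}$. At least half of the points $a\in\Lambda^s$ are then farther than $K$ from every atom of $\nu$. Over these points, the sum of $\mu(\psi_a)$ is at least $c_1/2$, and the sum of $\nu(\psi_a)$ is at most $c_1/4$. Therefore
$$\sum_{a\in\Lambda^s}|\mu(\psi_a)-\nu(\psi_a)|\ge c_1/4 .$$

Let $\sigma(a)$ be the sign of $\mu(\psi_a)-\nu(\psi_a)$, with ties broken arbitrarily. Apply the assumed approximation to both tensors of Lemma C.1 and subtract. By homogeneity and parts (a)–(c),
$$\frac{c_1}4\lambda^M\le C(\lambda\Gamma)^{M+1}+C\varepsilon L^{\beta+1}.$$
Taking $\lambda=c\,\Gamma^{-M-1}$ with $c$ small gives
$$\varepsilon\ge c\,\Gamma^{-M(M+1)}L^{-\beta-1}.$$
Thus $\varepsilon\ge cN'^{-2/s}$ over $\mathbb R$, and $\varepsilon\ge cN'^{-3/(2s)}\log^{-C}(2N')$ over $\mathbb C$. Solving for $N'$ gives the stated bounds.

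Finally, let $\varepsilon\le\frac12$. By Lemma 2.4, a rescaled RUT with sufficiently many rows is within $1\pm\varepsilon/2$ of $\|\cdot\|_{\mathrm G}$ with probability close to one. Each of its $\varepsilon$-surrogates is then within $1\pm2\varepsilon$. This proves the lower bounds on $N_{\mathbb K}(n_3,\varepsilon)$. ∎

## D Proof of the Upper Bounds in Theorem 3.1

We use two published results.

**Theorem D.1 (Bronshtein [15]).** *Fix a cube in $\mathbb R^k$ and a number $R$. There is a constant $C'$ such that, for every $\delta>0$, the convex $R$-Lipschitz functions on the cube that are bounded by $R$ can be covered by at most $\exp(C'\delta^{-k/2})$ balls of radius $\delta$ in the uniform norm.*

**Theorem D.2 (Artstein, Milman and Szarek [16]).** *There are absolute constants $a,b>0$ with the following property. If a symmetric convex body $K\subset\mathbb R^k$ is covered by $J$ translates of the Euclidean unit ball $B$, then $B$ is covered by at most $J^b$ translates of $aK^\circ$, where $K^\circ$ is the polar body.*

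**1. Normalize the transform.** A change of basis in $\mathbb K^{n_3}$ does not affect the problem. By Auerbach's lemma we may assume
$$\|\mathbf x\|_\infty\le\|\mathbf T\mathbf x\|_1\le\|\mathbf x\|_1 .$$
Discard zero rows and write $\mathbf t_i=w_i\boldsymbol\theta_i$, with $w_i>0$ and $\|\boldsymbol\theta_i\|_1=1$. Then $\sum_iw_i=n_3$.

Let $\Phi$ be the compact convex set of seminorms $\varphi\le\|\cdot\|_1$. Every seminorm with $\sum_i\varphi(\mathbf t_i)=1$ lies in $\Phi$. Indeed, for each $l$ the Hahn–Banach theorem gives $\mathbf x$ with $x_l=\varphi(\mathbf e_l)$ and $|\mathbf t^{\mathrm T}\mathbf x|\le\varphi(\mathbf t)$ for all $\mathbf t$, so $\varphi(\mathbf e_l)\le\|\mathbf T\mathbf x\|_1\le1$. It therefore suffices to find sparse nonnegative weights that change $\sum_iw_i\varphi(\boldsymbol\theta_i)$ by at most $\varepsilon$ for every $\varphi\in\Phi$.

Put $\alpha=\beta s/2$. Every $\ell_1$-unit vector is a multiple, of modulus at most one, of a vector with one coordinate equal to $1$ and the others of modulus at most one. Such vectors lie in $n_3$ cubes of real dimension $\beta s$. By Theorem D.1, $\Phi$ is covered by at most $\exp(C\delta^{-\alpha})$ balls of radius $\delta$ in the uniform norm on the $\ell_1$-sphere.

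**2. Remove a fixed fraction of the rows.** Suppose that $N$ positive weights remain and that their sum is at most $2n_3$. Let $w_1,\dots,w_k$ be the $k=\lceil N/2\rceil$ smallest. Each is at most $2n_3/k$. Put $r=4n_3\delta/\sqrt k$ and
$$K=\Big\{\big(w_i(\varphi-\varphi')(\boldsymbol\theta_i)\big)_{i\le k}:\ \varphi,\varphi'\in\Phi\Big\}+rB .$$
This symmetric convex body is covered by at most $\exp(C\delta^{-\alpha})$ translates of $2rB$. By Theorem D.2, the set $\{\pm1\}^k\subset\sqrt kB$ is covered by at most $\exp(bC\delta^{-\alpha})$ translates of $8an_3\delta K^\circ$. Take $\delta$ to be a large constant times $k^{-1/\alpha}$, so that this number is at most $e^{k/10}$.

Some translate contains at least $2^ke^{-k/10}$ sign vectors. By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most $2^ke^{-k/8}$. Two sign vectors in that translate therefore differ in more than $k/4$ places. Half their difference is a vector $\chi\in\{0,\pm1\}^k\cap8an_3\delta K^\circ$. After negating $\chi$ if necessary, more than $k/8$ of its entries equal $-1$. Since $0\in\Phi$,
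$$\Big|\sum_{i\le k}\chi_iw_i\varphi(\boldsymbol\theta_i)\Big|\le8an_3\delta\le CN^{-1/\alpha}\qquad\text{for all }\varphi\in\Phi .$$
Replacing $w_i$ by $(1+\chi_i)w_i$ for $i\le k$ leaves at most $15N/16$ positive weights.

**3. Iterate.** Repeat step 2 while $N>N^*$. The errors are dominated by a geometric series with sum $C(N^*)^{-1/\alpha}$. This is at most $\varepsilon$ when $N^*$ is a large constant times $\varepsilon^{-\alpha}$. Since $\|\cdot\|_1\in\Phi$, the total weight stays at most $n_3+\varepsilon\le2n_3$, as step 2 requires. The remaining rows $w_i\boldsymbol\theta_i$ form an $\varepsilon$-surrogate with at most $C\varepsilon^{-\beta s/2}$ rows. ∎

## E Proof of Proposition 4.1

Put $\mathbf Y(\theta)=e^{-\mathrm is\theta/2}\mathcal X(1,e^{\mathrm i\theta},\dots,e^{\mathrm is\theta})$ and $f=\|\mathbf Y\|_*$. All integrals below are over $[0,2\pi]$. The frequencies of $\mathbf Y$ lie in $[-s/2,s/2]$. The interpolation formula of M. Riesz writes the derivative of such a function as a combination of its translates, with coefficients of total modulus $s/2$. Applying it twice gives
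$$\int\|\mathbf Y''\|_*\le\frac{s^2}4\int f .$$

The triangle inequality, applied to second differences, gives $f''\ge-\|\mathbf Y''\|_*$ in the sense of distributions. So $f''$ is a measure on the circle with total mass zero, and its positive and negative parts each have mass at most $\frac{s^2}4\int f$.

The error of the trapezoidal rule with step $h=2\pi/N_3$ is the integral against $f''$ of the $h$-periodic extension of $\theta(h-\theta)/2$. This function takes values in $[0,h^2/8]$. The relative error is therefore at most $h^2s^2/32=\pi^2s^2/(8N_3^2)$. ∎

## F Limitations

- The exponent in Theorem 3.1 is determined only for real transforms. For complex transforms we place it between $\frac23(n_3-1)$ and $n_3-1$.
- For fixed $\varepsilon$, we do not know whether $N_{\mathbb K}(n_3,\varepsilon)$ is bounded by a polynomial in $n_3$. Corollary 3.5(ii) shows that its degree would have to be at least $\lfloor1/(16\sqrt\varepsilon)\rfloor$.
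- The tensors in Theorems 3.1 and 3.4(a) have exponentially large slices. For $n\times n$ slices with polylogarithmic $n_3$ and $1/\varepsilon$, a gap remains between our bound $n^{1-\delta}$ and the bound $n^{2+o(1)}$ from [10].
- The results concern the regularizer on worst-case tensors. They do not bound sampling rates, and a transform that is not a surrogate may still complete a particular tensor exactly. No numerical experiments were performed.
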